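# What Multitask Bandits Can Certify When the Dissimilarity Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit learners with similar tasks can lower their collective regret by sharing data. We ask how much of this gain they can *certify*. In the $\epsilon$-multi-player multi-armed bandit problem of Wang et al. (2021), with $M$ players, $K$ arms and $T$ rounds, we require an algorithm to report a bound on its own collective regret that holds with high probability on every instance. Up to logarithmic factors, the smallest worst-case expected report over $\epsilon$-dissimilar instances is

$$\sqrt{KMT}+\min\Big\{M\sqrt{KT},\ MT\inf_{j=1,2,\dots}K^{\frac1{2j}}\big(\epsilon+M^{-\frac1{4j}}T^{-\frac12}\big)\Big\}.$$

This rate has infinitely many phase transitions in $\epsilon$. We also show that the known-$\epsilon$ regret rate in terms of subpar arms can be certified whenever at least two arms are not subpar. The remaining, most favorable case is different. For fixed $K$, regret $\tilde O(\sqrt{MT})$ is attainable there, but no valid certificate improves on $M^{1-o(1)}\sqrt T$ uniformly. One algorithm, which does not know $\epsilon$, attains all our upper bounds.

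## 1 Introduction

Suppose that several clinics each run a bandit algorithm over the same treatments. Their patients are believed to be similar, so the clinics pool their observations. After the deployment, a reviewer asks how much reward was lost relative to giving each clinic its own best treatment. The answer should be correct even if the belief was mistaken, and it should be small if the belief was right. How small can it be?

Wang et al. (2021) model such deployments as $\epsilon$-multi-player multi-armed bandits ($\epsilon$-MPMAB), where the mean reward of each arm varies by at most $\epsilon$ across players. Their algorithm RobustAgg($\epsilon$) can improve on independent learning by a factor of $\sqrt M$, but its confidence intervals are valid only if $\epsilon$ is correct. For unknown $\epsilon$, they prove that auxiliary data cannot shorten an honest interval for a single mean (their Appendix I). They suggest on this basis that confidence-based algorithms may be unable to gain much from sharing.

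We determine how much such algorithms can gain. What a confidence-based algorithm offers beyond low regret is a *certificate*: a bound on its regret that is computed from the data. Our contributions are as follows.

- **A tight lower bound for every $\epsilon$.** Every honest certificate is at least a constant times the rate in the abstract on some $\epsilon$-MPMAB instance. The bound allows fully adaptive sampling and loses no logarithmic factor.

- **The best case of the known-$\epsilon$ guarantee cannot be certified.** We construct instances in which all arms but one are subpar. For fixed $K$, RobustAgg($\epsilon$) saves a factor of $\sqrt M$ on them, while a certificate can save only $\exp(O(\sqrt{\ln M}))$.

- **A matching algorithm.** AuditAgg attains these bounds without knowing $\epsilon$, up to logarithmic factors and, in the second case, the constant in the exponent. It also avoids the factor $\sqrt K$ in worst-case regret that Wang et al. conjectured to be a price of adaptation.

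## 2 Problem Specification

An *MPMAB instance* assigns to each player $p\in[M]$ and arm $i\in[K]$ a reward distribution on $[0,1]$ with mean $\mu_i^p$. We call $(p,i)$ a *cell*. It is an *$\epsilon$-MPMAB instance* if $|\mu_i^p-\mu_i^q|\le\epsilon$ for all $i,p,q$. We assume $K\ge2$ and, following Wang et al. (2021), $T>\max(M,K)$.

**Interaction protocol.** In round $t\in[T]$, each player $p$ pulls an arm $i_t^p$ and receives an independent reward $r_t^p$. All actions and rewards are shared after each round. Algorithms may be randomized.

**Gaps, regret, and subpar arms.** Let $\mu_*^p=\max_i\mu_i^p$ and $\Delta_i^p=\mu_*^p-\mu_i^p$. Player $p$ has regret $\mathcal R^p=\sum_t\Delta^p_{i_t^p}$, and the collective regret is $\mathcal R=\sum_p\mathcal R^p$. The *subpar* arms are $\mathcal I_\epsilon=\{i:\exists p,\ \Delta_i^p>5\epsilon\}$. We write $S=K-|\mathcal I_\epsilon|$, which is at least $1$. Theorem 8 of Wang et al. bounds the expected regret of RobustAgg($\epsilon$) by

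$$\tilde O\big(\sqrt{|\mathcal I_\epsilon|MT}+M\sqrt{(S-1)T}+M|\mathcal I_\epsilon|\big).\tag{1}$$

**Definition 1.** An algorithm is *$\delta$-honest* if after round $T$ it outputs a certificate $U\in[0,MT]$ such that $\Pr(\mathcal R\le U)\ge1-\delta$ on every MPMAB instance.

**Miscellaneous notation.** Constants in $O$ and $\Omega$ are universal, and $\tilde O$ also hides powers of $\ln(T/\delta)$. We use

$$\bar\mu_i=\tfrac1M\textstyle\sum_p\mu_i^p,\quad \bar\mu_*=\max_i\bar\mu_i,\quad g_i=\bar\mu_*-\bar\mu_i,\quad \theta_i^p=\mu_i^p-\bar\mu_i,\quad v=\tfrac1M\sum_p\mu_*^p .$$

Finally, $\chi=\max\{\ln K,\sqrt{\ln M}\}$.

### 2.1 Can auxiliary data tighten a certificate?

Consider an algorithm that keeps simultaneously valid intervals for all the $\mu_i^p$ and lets each player pull the arm with the largest upper endpoint. The total width of the intervals that player $p$ pulls is then a certificate for $\mathcal R^p$. For certificates of this individual kind, the suggestion of Wang et al. is correct.

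**Example 2.** Every reward distribution is $\mathrm{Ber}(1/2)$, so $\epsilon=0$.

**Claim 3.** Suppose an algorithm outputs $U^1,\dots,U^M\ge0$ with $\Pr(\mathcal R^p\le U^p)\ge0.9$ for every $p$ and every instance. Then $\sum_p\mathbb E[U^p]=\Omega(M\sqrt{KT})$ on Example 2.

The proof is in Appendix B.1. A collective certificate may overlook a few unusual players, and the next section measures what this freedom is worth.

## 3 Certified Learning with Unknown $\epsilon$

Section 3.1 describes AuditAgg, Section 3.2 gives its guarantees, and Section 3.3 gives the lower bounds. The proofs are in Appendices A and B.

### 3.1 Algorithm: AuditAgg

Since $\mathcal R=MTv-\sum_{t,p}\mu^p_{i_t^p}$ and the total reward estimates the sum, a certificate amounts to an upper confidence bound on $v$. AuditAgg obtains one by checking, at finer and finer accuracy, that few cells deviate from their pooled means.

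**Parameters.** Let $\lambda=100\ln(T/\delta)$, $d_m=1.1^{-m}$ and $J=\lceil50\chi\rceil$. Let $\Gamma=C\lambda^6$ for a sufficiently large constant $C$. The set of *orders* is $\mathcal J=\{1,\dots,J,\infty\}$ if $M\ge10^4K^2$, and $\mathcal J=\{\infty\}$ otherwise. Put

$$\beta_j=(K/\sqrt M)^{1/(2j)},\qquad\beta_\infty=1,\qquad\omega_j=\sqrt{K/M}+\beta_j .$$

Both sequences are nondecreasing on $\mathcal J$. A level $\ell$ and an order $j$ form an *affordable* pair if $d_\ell\ge\omega_j\sqrt{\Gamma/T}$. If $T<\Gamma$, the algorithm plays arbitrarily and reports $U=MT$.

**Pooled estimates.** In Pool$(A,w)$, every player pulls independent uniformly random arms of $A$ for $n=\lceil3\lambda K/(Mw^2)\rceil$ rounds. For $i\in A$ it returns $c_i=\frac{|A|}{Mn}\sum_{t,p}r_t^p\mathbf 1\{i_t^p=i\}$.

**Tests.** For a scale $m\le\ell$, Test$(m,\ell,j)$ uses a set $A=A_m$ of surviving arms, with $d=d_m$, $\gamma=d_\ell$ and $\rho=\gamma/d$. It accepts immediately if $|A|=1$. Otherwise it runs one of two procedures.

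- *Direct test, if $\rho\le\beta_j$.* Obtain $c$ from Pool$(A,d/20)$. Select each cell of $[M]\times A$ independently with probability $q=\min\{1,\lambda/(\rho M)\}$. Run $\lceil2Kq+\lambda\rceil$ slots of $\lceil200\lambda/d^2\rceil$ rounds. Each player spends one slot on each of its selected cells, as far as the slots permit. Accept if the average reward of every examined cell $(p,i)$ is within $0.9d$ of $c_i$.

- *Moment test, if $\rho>\beta_j$.* Obtain $c$ from Pool$(A,w)$ with $w=K^{-1/(2j)}\sqrt{\gamma d}/20$. Return the majority decision of $2\lceil4\lambda\rceil+1$ independent trials. In a trial, each player independently picks at most one arm, each $i\in A$ having probability $\rho/K$. A player $p$ that picks $i$ pulls it for $2j$ blocks of $n=\lceil5000j\beta_j^2/\gamma^2\rceil$ rounds. From the block averages it forms $Y_p=\prod_{b=1}^{2j}(\bar r_b-c_i)$. The trial accepts if $\sum_pY_p\le h/4$, where $h=(M\rho^2/K)(d-w)^{2j}$.

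**Idle players.** A player with nothing to do in a test runs UCB on a *home set* $H$ of arms, restarted in each test. It pulls each arm of $H$ once, and then maximizes its own empirical mean plus $\sqrt{\lambda/(2n)}$, where $n$ counts its pulls of the arm.

> **Algorithm 1: AuditAgg**
>
> **Initialization.** Set $A_0=[K]$, $a_0=1$, $b_0=1$, $k=0$, $f=1$, $H=\{a_0\}$.
>
> **Stage 1.** For $\ell=1,2,\dots$:
> 1. If no pair $(\ell,j)$ is affordable, go to Stage 3.
> 2. Obtain $c$ from Pool$(A_{\ell-1},d_\ell/20)$. Set $a_\ell=\arg\max_ic_i$, $b_\ell=\max_ic_i$, and $A_\ell=\{i\in A_{\ell-1}:c_i\ge b_\ell-2.3d_\ell\}$.
> 3. For the affordable $j$ in increasing order, run *audit* $(\ell,j)$, which consists of Test$(m,\ell,j)$ for $m=1,\dots,\ell$. Stop at the first audit that *passes*, meaning that all its tests accept.
> 4. If an audit passed, set $k=\ell$, $f=\ell+1$, $H=\{a_\ell\}$, and continue with the next $\ell$.
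> 5. Otherwise, if audit $(\ell,\infty)$ was run, let $f$ be the smallest $m$ it rejected, set $k=\ell$ and $H=A_f$, and go to Stage 2. If it was not run, go to Stage 3.
>
> **Stage 2.** While $(k+1,\infty)$ is affordable, run Test$(m,k+1,\infty)$ for all $1\le m<f$. If any rejects, set $f$ to the smallest such $m$ and $H=A_f$. In either case, increase $k$ by one.
>
> **Stage 3.** Every player runs UCB on $H$ until round $T$. Let $\hat r$ be the average reward of this stage.
>
> **Certificate.** Let $\hat v=b_{f-1}+3d_{f-1}+3kd_k$. If Stage 2 was entered, replace $\hat v$ by $\min\{\hat v,\ \hat r+10\sqrt{\lambda|H|/T}+3kd_k\}$. Report $U=MT\hat v-\sum_{t,p}r_t^p+\sqrt{\lambda MT}$, clipped to $[0,MT]$.

### 3.2 Certificate analysis

For positive integers $j$, let $\phi_j(\epsilon)=K^{1/(2j)}\big(\epsilon+M^{-1/(4j)}T^{-1/2}\big)$, and define

$$\Psi(\epsilon)=\sqrt{KMT}+\min\Big\{M\sqrt{KT},\ MT\inf_{j\ge1}\phi_j(\epsilon)\Big\}.$$

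**Theorem 4.** For $\delta\in(0,0.1]$, AuditAgg is $\delta$-honest. On every $\epsilon$-MPMAB instance, both $\mathbb E[U]$ and $\mathbb E[\mathcal R]$ satisfy each of the following bounds:

(a) $\tilde O(\Psi(\epsilon))$;

(b) $\tilde O(\sqrt{KMT}+M\sqrt{ST})$;

(c) $\tilde O\big(\sqrt{KMT}+M^{1-1/(208\chi)}\sqrt T\big)$, provided $S=1$.

**Fallback guarantee.** For unknown $\epsilon$, Theorem 12 of Wang et al. gives regret

$$\tilde O\big((|\mathcal I_{2\epsilon}|+M(K-|\mathcal I_{2\epsilon}|))\sqrt T+M|\mathcal I_\epsilon|\big),$$

which is $\tilde O(MK\sqrt T)$ in the worst case. Bound (b) is never larger, up to logarithmic factors, and is always $\tilde O(M\sqrt{KT})$. The conjectured loss of $\sqrt K$ is therefore avoidable.

### 3.3 Lower bounds

**Theorem 5.** The following hold for every $0.1$-honest algorithm, with Bernoulli instances throughout.

(a) For every $\epsilon\in[0,1]$, some $\epsilon$-MPMAB instance has $\mathbb E[U]=\Omega(\Psi(\epsilon))$.

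(b) For every $2\le s\le K$, there are an $\epsilon$ and an $\epsilon$-MPMAB instance with $S\le s$ and $\mathbb E[U]=\Omega(\sqrt{KMT}+M\sqrt{sT})$.

(c) There are an $\epsilon$ and an $\epsilon$-MPMAB instance with $S=1$ and $\mathbb E[U]=\Omega\big(\sqrt{KMT}+M^{1-4/\chi}\sqrt T\big)$.

The values of $\epsilon$ in (b) and (c) do not depend on the algorithm. All three bounds therefore apply even to an algorithm that is given the right $\epsilon$ as a hint, if it must remain honest when the hint is wrong.

**Identical players.** At $\epsilon=0$, the optimal certificate has three regimes:

| Number of arms | Order of $\Psi(0)$ |
|---|---|
| $K\le\sqrt M$ | $M^{3/4}\sqrt{KT}$ |
| $\sqrt M\le K\le M$ | $M\sqrt T$ |
| $K\ge M$ | $\sqrt{KMT}$ |

Thus collective certificates do benefit from sharing, in contrast to Claim 3. For $K\ge M$ they recover the whole factor $\sqrt M$.

**Infinitely many phase transitions.** Let $K=M^\kappa$ with $0<\kappa<1/2$, and let $\epsilon=M^{-a}T^{-1/2}$ with $a>0$. Then $\Psi(\epsilon)$ has order $M^{1+u}\sqrt T$, where

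$$u=\min_{j\ge1}\max\Big\{\frac{\kappa}{2j}-a,\ -\frac{1-2\kappa}{4j}\Big\}.$$

As a function of $a$, this exponent is constant for $a\ge1/4$ and on each interval $\big[\frac1{4j},\frac1{4j}+\frac{\kappa}{2j(j-1)}\big]$ with $j\ge2$. It has slope $-1$ between these intervals.

The reason is that the algorithm must rule out that a typical player has one unusually good arm. Small harmless deviations on all arms can imitate the first $2j-1$ moments of such rare large deviations. Larger $\epsilon$ lets them imitate more moments, and higher moments are harder to estimate.

**The most favorable case.** For $S\ge2$, Theorem 4(b) certifies the known-$\epsilon$ rate (1). For $S=1$ and fixed $K$, rate (1) drops to $\tilde O(\sqrt{MT})$, whereas the optimal certificate is

$$M\sqrt T\,\exp\big(-\Theta(\sqrt{\ln M})\big)$$

up to logarithmic factors. So, for fixed $K$, the "$-1$" in (1) is the one feature of that bound that cannot be certified.

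## 4 Related Work and Comparisons

### 4.1 Multitask bandits and certificates

The closest work is Wang et al. (2021), whose impossibility result for intervals concerns one mean and a fixed sample. Wang et al. (2022) extend the known-$\epsilon$ guarantees to Thompson sampling. Huang et al. (2025) obtain optimal regret for collaborative linear bandits in a hierarchical model, where tasks are drawn from a population distribution. Our instances are arbitrary, and we bound a reported certificate as well as the regret.

Certificates were studied for reinforcement learning by Dann et al. (2019) and for Lipschitz optimization by Bachoc et al. (2021). With observed contexts, Kong et al. (2020) estimate the optimal policy value, and Li and Brunskill (2026) test for a benefit of personalization.

AuditAgg builds on UCB (Auer et al., 2002) and phased elimination (Even-Dar et al., 2006). Azizi et al. (2022) also explore thoroughly on randomly chosen tasks. Testing large deviations on many cells and small deviations on few is Levin's work investment strategy (see Goldreich, 2017).

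### 4.2 Tolerant testing and moment matching

For fixed $K$, the exponent $3/4$ in $\Psi(0)$ reflects the classical rate for goodness-of-fit tests and honest confidence balls (Li, 1989). Likewise, $M^{-1/(4j)}$ is the normalized rate for testing in the $\ell_{2j}$ norm. Moment matching is a standard route to lower bounds (Lepski et al., 1999; Cai and Low, 2011). It underlies the theory of tolerant testing (Ingster, 2001; Canonne et al., 2022; Kania et al., 2025).

In the standard tolerant testing problem, one distance defines both hypotheses and the sample is fixed. Here the null hypothesis is a sup-norm ball, while the alternative involves an average over players of a maximum over arms. This mismatch is why every even moment is decisive for some $\epsilon$. In addition, samples are chosen adaptively and are paid for in regret.

Vinayak et al. (2019) match moments for populations of coins with a fixed number of flips per coin. Lee and Valiant (2021) prove adaptive lower bounds by reducing many coins to one coin with a stopping rule, and we use a reduction of this kind. Our Lemma 11 then controls all moments at once under an arbitrary bounded stopping rule.

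## 5 Conclusion and Future Work

We determined, up to logarithmic factors, the smallest collective regret that can be certified on $\epsilon$-MPMAB instances without trusting $\epsilon$. Our lower bounds concern certificates, and the regret itself can be much smaller. The constant in the exponent for $S=1$ remains open, and we have not optimized the logarithmic factors. It would also be useful to issue certificates before each round rather than at the end.

## A Proof of the Upper Bounds

### A.1 Proof overview

Appendix A.2 analyzes the subroutines, Appendix A.3 converts accepted tests into bounds on $v$, and Appendix A.4 adds up the costs.

Fix an $\epsilon$-MPMAB instance, so that $|\theta_i^p|\le\epsilon$. Every instance is a $1$-MPMAB instance, so this also covers honesty. If $T<\Gamma$, then $MT\le\Gamma\sqrt{MT}$ and the theorem is trivial. Assume $T\ge\Gamma$.

An affordable level has $d_\ell\ge1/T$. Hence there are at most $\lambda$ levels and $\lambda$ orders, and at most $\lambda^3$ tests. Probabilities for a subroutine are conditional on the history before it starts.

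### A.2 The subroutines

The summands $|A|r_t^p\mathbf 1\{i_t^p=i\}$ in Pool$(A,w)$ are independent, lie in $[0,K]$, and have variance at most $K$. By Bernstein's inequality, $|c_i-\bar\mu_i|\le w$ for all $i\in A$, except with probability $2Ke^{-\lambda}$. When these bounds hold, induction on $\ell$ gives

$$|b_\ell-\bar\mu_*|\le d_\ell,\qquad g_{a_\ell}\le d_\ell,\qquad\{i:g_i\le2.2d_\ell\}\subseteq A_\ell\subseteq\{i:g_i\le2.4d_\ell\}.\tag{2}$$

In a call of UCB, all of a player's intervals hold except with probability $2KTe^{-\lambda}$. An arm already pulled $n\ge1$ times is then pulled again only if its gap within $H$ is at most $\sqrt{2\lambda/n}$. The player's regret relative to its best arm in $H$ is therefore at most

$$|H|+2\sqrt{2\lambda|H|T}\le4\sqrt{\lambda|H|T}.\tag{3}$$

Let $B_m=\{(p,i):i\in A_m,\ |\theta_i^p|>d_m\}$.

**Lemma 6.** Suppose $|A_m|\ge2$. Except with probability $6T^2e^{-\lambda}$, Test$(m,\ell,j)$ behaves as follows.

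(i) It rejects if $|B_m|>\rho M$.

(ii) A direct test accepts if $\epsilon\le0.8d$. A moment test accepts if

$$\Big(\frac{\epsilon+w}{d-w}\Big)^{2j}\le\frac{\rho}{16K}.\tag{4}$$

Moreover, the test lasts $O(\lambda^3(1+\omega_j^2/\gamma^2))$ rounds. Each cell of $[M]\times A$ receives $O\big(\lambda^3(1+\omega_j^2/(\gamma d))/|A|\big)$ non-idle pulls in expectation.

*Proof.* **Direct test.** The number $X$ of cells selected for one player satisfies $\mathbb Ee^X\le e^{2Kq}$. So the player runs out of slots with probability at most $e^{-\lambda}$. If $|B_m|>\rho M$, the selection misses $B_m$ with probability at most $e^{-\lambda}$. Each slot average is within $d/20$ of its mean except with probability $2e^{-\lambda}$.

Outside these events and a failure of Pool, every selected $\theta_i^p$ is estimated within $0.1d$. This gives (i) and (ii).

The slots last $O(\lambda^2(K/(M\gamma d)+1/d^2))$ rounds, and $1/d\le\beta_j/\gamma$. They give each cell $O(\lambda^2/(M\gamma d))$ pulls in expectation. Pool lasts $O(1+\lambda K/(Md^2))$ rounds. These quantities are within the stated bounds.

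**Moment test.** Here $M\ge10^4K^2$ and $\rho>\beta_j\ge\beta_1$, so

$$\rho M\ge M\rho^2/K\ge\sqrt M\ge200 .$$

Assume Pool succeeds, and consider one trial. By Chebyshev's inequality, at most $2\rho M$ players take part, except with probability $0.005$. Condition on an assignment with this property. Write $z_p=\mu_i^p-c_i$ for a player on arm $i$, and $W=\sum_pz_p^{2j}$. Then $\mathbb E\sum_pY_p=W$.

Each block average has variance at most $s=1/(4n)$, so

$$\operatorname{Var}(Y_p)\le(z_p^2+s)^{2j}-z_p^{4j}.$$

This is at most $0.021z_p^{4j}$ if $z_p^2\ge100js$, and at most $(101js)^{2j}$ otherwise. We have $101js\le\gamma^2/(198\beta_j^2)$ and $\beta_j^{4j}=K^2/M$. Also $d-w\ge d/2$ and $\rho^3d^{4j}\ge\gamma^{4j}$. Therefore

$$2\rho M(101js)^{2j}\le2(4/198)^{2j}h^2\le0.001h^2,$$

and $\operatorname{Var}(\sum_pY_p)\le0.021W^2+0.001h^2$.

Suppose $|B_m|>\rho M$. The number of players assigned to cells of $B_m$ is a sum of independent indicators with mean above $M\rho^2/K$. It is at least half its mean except with probability $0.02$, and then $W\ge h/2$. Given such an assignment, the trial accepts with probability at most $0.1$, by Chebyshev's inequality.

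Suppose instead that (4) holds. Then $W\le2\rho M(\epsilon+w)^{2j}\le h/8$, and the trial rejects with conditional probability at most $0.085$.

In both cases a trial errs with probability below $1/4$. By Hoeffding's inequality, the majority errs with probability at most $e^{-\lambda}$.

Since $j\le\lambda$, the trials last $O(\lambda^3(1+\beta_j^2/\gamma^2))$ rounds. In each of them a given cell is pulled for the test with probability $\rho/K$. Pool lasts $O(1+\lambda\beta_j^2/(\gamma d))$ rounds, because $K^{1+1/j}/M\le\beta_j^2$. ∎

By Lemma 6 and affordability, Stages 1 and 2 last $O(\lambda^6T/\Gamma)$ rounds. We choose $C$ so that this is at most $T/2$.

Let $\mathcal E$ be the event that all calls of Pool, UCB and Test satisfy the guarantees above, and that the following two Azuma–Hoeffding bounds hold:

- the total reward is within $\sqrt{\lambda MT}$ of $\sum_{t,p}\mu^p_{i_t^p}$;
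- $\hat r$ is within $\sqrt{\lambda/T}$ of the average of the means pulled in Stage 3.

A union bound gives $\Pr(\mathcal E^c)\le20T^4e^{-\lambda}\le\delta/T$.

**Lemma 7.** On $\mathcal E$:

(i) If a direct test rejects at scale $m$, then $d_m<1.25\epsilon$ and $A_m\cap\mathcal I_\epsilon=\emptyset$.

(ii) Audit $(\ell,j)$ passes if $d_\ell\ge8K^{1/(2j)}\epsilon$.

(iii) If $S=1$ and $j\in\{J,\infty\}$, then audit $(\ell,j)$ passes for every $\ell$.

*Proof.* A subpar arm $i$ has $g_i\ge(\mu_*^p-\epsilon)-(\mu_i^p+\epsilon)>3\epsilon$ for a suitable $p$. So if $A_m$ contains a subpar arm, (2) gives $\epsilon<0.8d_m$. With Lemma 6(ii), this proves (i).

For (ii), the direct tests accept because $\epsilon\le d/8$. In a moment test,

$$\frac{\epsilon+w}{d-w}\le\frac{1/8+1/20}{0.95}K^{-1/(2j)}\sqrt\rho\le\tfrac14K^{-1/(2j)}\sqrt\rho,$$

which implies (4).

For (iii), any $A_m$ with at least two arms contains a subpar arm. Hence $\epsilon<0.8d$, and the direct tests accept. In a moment test of order $J$, the left side of (4) is at most $0.9^{2J}\le e^{-J/5}$. Since $J\ge50\chi$, we have $J/5\ge\ln(16K)+(\ln M)/(4J)$. Together with $\rho>\beta_J\ge M^{-1/(4J)}$, this gives (4). ∎

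### A.3 From tests to bounds on $v$

On $\mathcal E$, Lemma 6(i) shows that the algorithm maintains the following invariant: $f\le k+1$, and every $1\le m<f$ satisfies $|A_m|=1$ or $|B_m|\le Md_k/d_m$. Let $v(H)=\frac1M\sum_p\max_{i\in H}\mu_i^p$.

**Lemma 8.** On $\mathcal E$, initially and after every completed level,

$$v-\bar\mu_*\le2d_{f-1}+3kd_k\qquad\text{and}\qquad v-v(H)\le3(k+1)d_k .$$

Once Stage 2 has been entered, $v-v(H)\le3kd_k$.

*Proof.* Fix $i_*$ with $g_{i_*}=0$, and let $x_p=\mu_*^p-\mu_{i_*}^p$. Then $v-\bar\mu_*$ is the average of the $x_p$.

Consider a player with $x_p>0$. Let $i\ne i_*$ be an optimal arm for it, and let $D_p=\max\{|\theta_i^p|,|\theta_{i_*}^p|\}$. Since $x_p+g_i=\theta_i^p-\theta_{i_*}^p$, both $x_p$ and $g_i$ are at most $2D_p$.

If $D_p>d_{f-1}$, then $D_p\in(d_m,1.1d_m]$ for some $1\le m<f$. By (2), $A_m$ contains both $i$ and $i_*$. So $|A_m|\ge2$, the player owns a cell of $B_m$, and $x_p\le2.2d_m$. By the invariant, these players contribute at most $2.2kMd_k$ to $\sum_px_p$.

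If $D_p\le d_{f-1}$, then $x_p\le2d_{f-1}$ and $g_i\le2.2d_f$. The two cases prove the first inequality.

Before Stage 2 we have $f-1=k$ and $H=\{a_k\}$, so the second inequality follows from (2). From Stage 2 on, $H=A_f$. This set contains $i_*$ and an optimal arm of every player in the second case, which proves the last claim. ∎

### A.4 Proof of Theorem 4

**Honesty.** On $\mathcal E$, Lemma 8 and (2) show that the first formula for $\hat v$ is at least $v$. Stage 3 lasts at least $T/2$ rounds, so (3) gives $\hat r\ge v(H)-9\sqrt{\lambda|H|/T}$. By Lemma 8, the second formula is also at least $v$. Hence, on $\mathcal E$,

$$\mathcal R\le U\le\mathcal R+MT(\hat v-v)+2\sqrt{\lambda MT}.\tag{5}$$

**Targets.** We show that $\mathbb E[U]$ and $\mathbb E[\mathcal R]$ are $O(\lambda^7MT\Phi)$ for each of the following choices of $\Phi$:

- **(A)** $\Phi=\omega_j/\sqrt T+\eta$, with $j\in\mathcal J$ and $\eta=8K^{1/(2j)}\epsilon$;
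- **(B)** $\Phi=\sqrt{K/(MT)}+\sqrt{S/T}$;
- **(C)** $\Phi=\omega_j/\sqrt T+\eta$, with $j\in\mathcal J\cap\{J,\infty\}$ and $\eta=0$, provided $S=1$.

In every case $T\Phi\ge\sqrt{KT/M}\ge1$. We claim that on $\mathcal E$, every pair $(\ell,j')$ that is run, and the final value of $k$, satisfy

$$\omega_{j'}^2/d_\ell\le T\Phi,\qquad d_k\le1.1\sqrt\Gamma\,\Phi.\tag{6}$$

First suppose $\omega_\infty/\sqrt T\le\Phi$, as always holds in (B). Affordability gives $\omega_{j'}^2/d_\ell\le\omega_{j'}\sqrt T\le T\Phi$. Stage 3 starts only when $(k+1,\infty)$ is unaffordable, which gives the bound on $d_k$.

Now suppose $\omega_\infty/\sqrt T>\Phi$, so that we are in (A) or (C). Stage 2 is then never entered. In (C) this follows from Lemma 7(iii). In (A), entry at level $\ell$ would give $\omega_\infty/\sqrt T\le d_\ell\le d_f<1.25\epsilon\le\Phi$, a contradiction.

If $j'\le j$, affordability again gives the first bound in (6). If $j'>j$, then audit $(\ell,j)$ was run and failed, so $d_\ell<\eta$ by Lemma 7. Affordability then gives $\omega_{j'}^2/d_\ell\le Td_\ell\le T\Phi$. Finally, level $k+1$ did not pass, so either $(k+1,j)$ is unaffordable or $d_{k+1}<\eta$. This proves (6).

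If Stage 2 is entered, we are in (A) or (B). From then on, Lemma 7(i) gives

$$H\cap\mathcal I_\epsilon=\emptyset,\qquad d_{f-1}\le1.4\epsilon,\qquad\min\{\epsilon,\sqrt{S/T}\}\le\Phi.\tag{7}$$

**Regret.** Each of the bounds above uses only the calls completed before it is applied. We may therefore bound the conditional expected regret of a call on the event that no earlier call failed. Failures add at most $MT\Pr(\mathcal E^c)\le M$.

Consider Test$(m,\ell,j')$. At that time $k=\ell-1$ and $m\le f$. By Lemma 8 and (2), every $i\in A_m$ has

$$\tfrac1M\textstyle\sum_p\Delta_i^p=v-\bar\mu_i=O(\lambda d_m).$$

By Lemma 6 and (6), the non-idle pulls cost $O(\lambda^4M(1+\omega_{j'}^2/d_\ell))=O(\lambda^4MT\Phi)$ in expectation. Restricting idle players to $H$ costs $O(\lambda Md_\ell)$ per round, which gives the same total. The same bound covers Step 2 of Stage 1. Summing over the $O(\lambda^3)$ calls gives $O(\lambda^7MT\Phi)$.

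In Stage 3, the restriction to $H$ costs $O(\lambda MTd_k)=O(\lambda^4MT\Phi)$.

It remains to count the regret of UCB within $H$. This is zero while $H$ is a singleton. From Stage 2 on there are at most $\lambda^2+1$ calls. By (3) and (7), each costs at most $M\min\{5\epsilon T,\,4\sqrt{\lambda ST}\}=O(\sqrt\lambda MT\Phi)$. Altogether, $\mathbb E[\mathcal R]=O(\lambda^7MT\Phi)$.

**Certificate.** On $\mathcal E$, the first formula for $\hat v$ exceeds $v$ by at most $4d_{f-1}+3kd_k$. The second, when it is used, exceeds $v$ by at most $11\sqrt{\lambda S/T}+3kd_k$. If Stage 2 is not entered, then $f-1=k$. By (6) and (7), $\hat v-v=O(\lambda^4\Phi)$ in all cases. Now (5) gives $\mathbb E[U]=O(\lambda^7MT\Phi)$.

**The three bounds.** Choice (B) proves part (b), and with it the term $M\sqrt{KT}$ in part (a).

Suppose $M\ge10^4K^2$. Since $K^{1/(2J)}\le1.02$, we have $\phi_J\le1.02\phi_j$ for all $j>J$, so (A) proves part (a). Since $J\le52\chi$, we have $\beta_J\le1.02M^{-1/(208\chi)}$, so (C) proves part (c).

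Suppose $M<10^4K^2$. Then $\phi_j\ge\epsilon+0.1T^{-1/2}$ for all $j$, and $M^{1/\chi}=O(1)$. Choices (A) and (C) with $j=\infty$ finish the proof. ∎

## B Proof of the Lower Bounds

### B.1 Bounds from the classical construction

We need the usual minimax construction, also used in Theorem 10 of Wang et al. (2021), in a constant-probability form.

Fix a set $G$ of players and $2\le s\le K$. Take a Bernoulli reference instance in which the players of $G$ have mean $1/2$ on the arms in $[s]$. Let $P_i$ be the law of the interaction after raising arm $i\in[s]$ for these players by $\Delta\le\frac1{20}\sqrt{s/(|G|T)}$.

We have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\Delta))\le3\Delta^2$. The chain rule, Pinsker's inequality and Jensen's inequality give

$$\frac1s\sum_{i\le s}\mathrm{TV}(P_{\rm ref},P_i)\le\sqrt{1.5\Delta^2|G|T/s}\le0.07.\tag{8}$$

For uniformly random $i$, the fraction of the pulls of $G$ that miss arm $i$ thus has mean at least $1-1/s-0.07\ge0.4$ under $P_i$. Any $[0,1]$-valued variable with mean at least $0.4$ is at least $0.2$ with probability at least $0.2$.

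*Proof of Claim 3.* Take $G=\{p\}$, $s=K$ and $\Delta=\frac1{20}\sqrt{K/T}$, with Example 2 as the reference. Averaged over $i$, the event $\mathcal R^p\ge0.2\Delta T$ has probability at least $0.2$. So $U^p\ge0.2\Delta T$ has probability at least $0.1$. By (8), it has probability at least $0.03$ on Example 2. Summing over $p$ proves the claim. ∎

**Lemma 9.** For every $0.1$-honest algorithm:

(i) Some $0$-MPMAB instance with $S=1$ has $\mathbb E[U]=\Omega(\sqrt{KMT})$.

(ii) For $2\le s\le K$ and $0<\Delta\le\frac1{20}\sqrt{s/T}$, some $\Delta$-MPMAB instance with $S=s$ has $\mathbb E[U]\ge0.02\Delta MT$.

*Proof.* For (i), take $G=[M]$, $s=K$ and $\Delta=\frac1{20}\sqrt{K/(MT)}$.

For (ii), give the arms in $[s]$ mean $1/2$ and the others mean $0$. For each player, raise an independent uniformly random arm of $[s]$ by $\Delta$. Apply (8) with $G=\{p\}$, conditionally on the other players' raised arms, and average over $p$. The overall fraction of suboptimal pulls has mean at least $0.4$.

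In both cases $\mathcal R\ge0.2\Delta MT$ with probability at least $0.2$. By honesty, $U\ge0.2\Delta MT$ with probability at least $0.1$. ∎

### B.2 Priors and stopped samples

The next lemma hides rare deviations of size $\Delta$ behind common deviations of size $\epsilon$.

**Lemma 10.** Let $j\ge1$, $\Delta>\epsilon\ge0$ and $0<\pi\le1/2$. If $j\ge2$, assume $\epsilon>0$ and

$$2\pi(5\Delta/\epsilon)^{2j-2}\le1.\tag{9}$$

Then there are symmetric distributions $\nu_0$ on $[-\epsilon/2,\epsilon/2]$ and $\nu_1$ on $[-\epsilon/2,\epsilon/2]\cup\{\pm\Delta\}$, with $\nu_1(\{\Delta\})=\pi$, such that for every integer $l\ge0$,

$$\Big|\int\theta^l\,d(\nu_1-\nu_0)\Big|\le2\pi\Delta^l\,\mathbf 1\{l\ge2j\}.$$

*Proof.* Let $y=\Delta^2$. Take the nodes $y_r=r\epsilon^2/(4(j-1))$ for $0\le r<j$, with $y_0=0$ if $j=1$. Let $\alpha_r=\prod_{s\ne r}\frac{y-y_s}{y_r-y_s}$ be the Lagrange weights at $y$. They sum to $1$, and for $j\ge2$,

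$$\sum_r|\alpha_r|\le\frac{(8(j-1)\Delta^2/\epsilon^2)^{j-1}}{(j-1)!}\le(5\Delta/\epsilon)^{2j-2}.$$

Consider the signed measure

$$\zeta=\pi(\delta_\Delta+\delta_{-\Delta})-\pi\sum_r\alpha_r(\delta_{\sqrt{y_r}}+\delta_{-\sqrt{y_r}}).$$

Its positive and negative parts both have mass $\pi(1+\sum_r|\alpha_r|)\le1$. Let $\nu_1$ and $\nu_0$ be these two parts, with the remaining mass placed at $0$.

The odd moments of $\zeta$ vanish. Its moment of order $2n$ is $2\pi(y^n-\sum_r\alpha_ry_r^n)$, which vanishes for $n<j$. For $n\ge j$, the interpolation remainder formula gives

$$y^n-\sum_r\alpha_ry_r^n=h_{n-j}(y,y_0,\dots,y_{j-1})\prod_r(y-y_r),$$

where $h_{n-j}$ is the complete homogeneous symmetric polynomial. Since $0\le h_{n-j}\le y^{n-j}\prod_r(1-y_r/y)^{-1}$, the remainder lies in $[0,y^n]$. ∎

The following lemma shows that adaptive stopping cannot extract much information about high moments. It is essential that the right side is proportional to $\mathbb E[\tau]$.

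**Lemma 11.** Let $x_1,\dots,x_T$ be independent uniform signs, and let $\tau\le T$ be a stopping time. Let $e_l$ be the $l$-th elementary symmetric polynomial of $x_1,\dots,x_\tau$. Then

$$\sum_{l\ge1}T^{-l}\,\mathbb E[e_l^2]\le32\,\mathbb E[\tau]/T .$$

*Proof.* Fix a complex $z$ with $|z|^2=1/T$. The martingale $L_n=\prod_{s\le n}(1+zx_s)$ satisfies $|L_n-L_{n-1}|^2=|L_{n-1}|^2/T$. Let $\sigma$ be the minimum of $\tau$ and the first $n$ with $|L_n-1|\ge1$. Before time $\sigma$ we have $|L_n|\le2$, so

$$\mathbb E|L_\sigma-1|^2\le4\,\mathbb E[\tau]/T .$$

On $\{\sigma<\tau\}$ we have $|L_\sigma|\le2|L_\sigma-1|$, and

$$\mathbb E\big[|L_\tau-L_\sigma|^2\mid\mathcal F_\sigma\big]\le\big((1+1/T)^T-1\big)|L_\sigma|^2\le4(e-1)|L_\sigma-1|^2 .$$

By orthogonality of martingale increments, $\mathbb E|L_\tau-1|^2\le32\,\mathbb E[\tau]/T$. Now $L_\tau-1=\sum_{l\ge1}z^le_l$. Averaging over the argument of $z$ and applying Parseval's identity proves the lemma. ∎

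### B.3 The main construction

**Proposition 12.** Let $j,\epsilon,\Delta,\pi$ satisfy the assumptions of Lemma 10, and suppose that

$$\Delta\ge12\epsilon,\qquad\frac{320}{MK}\le\pi\le\frac1K,\qquad\Delta\le\frac{\min\{1,(\pi\sqrt M)^{-1/(2j)}\}}{400\sqrt T}.\tag{10}$$

For every $0.1$-honest algorithm, some Bernoulli $\epsilon$-MPMAB instance with $S=1$ has $\mathbb E[U]\ge K\pi\Delta MT/80$.

*Proof.* Set $\mu_1^p=\frac12+\frac\Delta2$ for every player. For each cell $c=(p,i)$ with $i\ge2$, set $\mu_i^p=\frac12+\theta_c$. Under $P_b$, for $b\in\{0,1\}$, the $\theta_c$ are independent with law $\nu_b$.

Every instance drawn under $P_0$ is an $\epsilon$-MPMAB instance. Its arms $i\ge2$ have gaps at least $(\Delta-\epsilon)/2>5\epsilon$, so $S=1$.

*Step 1: the transcripts are indistinguishable.* We include the algorithm's random seed in the transcript. Give each cell a tape of $T$ rewards, coded as signs $x_s=2r_s-1$. If cell $c$ is pulled $\tau_c$ times, put

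$$L_c(\theta)=\prod_{s\le\tau_c}(1+2\theta x_s),\qquad F_{b,c}=\int L_c(\theta)\,d\nu_b(\theta).$$

The likelihood of the transcript factors over cells. So the posterior on the $\theta_c$ is a product measure, and the divergence between the two transcript laws is

$$\mathrm{KL}=\sum_c\mathbb E_0\ln(F_{0,c}/F_{1,c}).$$

The priors are symmetric, so the AM–GM inequality gives $F_{b,c}\ge(1-4\Delta^2)^{T/2}\ge1/2$.

Fix $c$, and condition on the seed and on all other tapes. These are independent of the tape of $c$, and $\tau_c\le T$ is now a stopping time for that tape. Let $Q$ be the law of uniform signs. Under the prior $\nu_b$, the stopped tape has density $F_{b,c}$ with respect to $Q$. The conditional contribution of $c$ to the divergence is therefore at most

$$\mathbb E_Q\frac{(F_{0,c}-F_{1,c})^2}{F_{1,c}}\le2\,\mathbb E_Q(F_{0,c}-F_{1,c})^2 .$$

Expand $L_c(\theta)=\sum_l(2\theta)^le_l$. Lemma 10, the Cauchy–Schwarz inequality and Lemma 11 give

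$$\mathbb E_Q(F_{0,c}-F_{1,c})^2\le\Big(4\pi^2\sum_{l\ge2j}(4\Delta^2T)^l\Big)\frac{32\,\mathbb E_Q[\tau_c]}T\le160\pi^2(4\Delta^2T)^{2j}\,\frac{\mathbb E_Q[\tau_c]}T .$$

Since $F_{0,c}\ge1/2$, the quantity $\mathbb E_Q[\tau_c]$ is at most twice the conditional mean of $\tau_c$ under $P_0$. Remove the conditioning, sum over $c$, and use $\sum_c\tau_c\le MT$. By (10),

$$\mathrm{KL}\le640M\pi^2(4\Delta^2T)^{2j}\le640\cdot40000^{-2}.$$

By Pinsker's inequality, the transcript laws are within $0.1$ in total variation.

*Step 2: the regret is large under $P_1$.* Call a cell a *spike* if $\theta_c=\Delta$. An arm $i\ge2$ is optimal for a player exactly when its cell is a spike. Arm $1$ is optimal exactly when the player has no spike. Every suboptimal pull costs at least $\Delta/3$.

The posterior probability that $c$ is a spike is $\pi_c=\pi L_c(\Delta)/F_{1,c}$. For $|\theta|\le\Delta$ we have $\mathbb E_Q(L_c(\theta)-1)^2\le e^{4\Delta^2T}-1$. Conditioning as in Step 1, but under $P_1$, the mean of $|\pi_c-\pi|$ is

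$$\pi\,\mathbb E_Q|L_c(\Delta)-F_{1,c}|\le2\pi\sqrt{e^{4\Delta^2T}-1}\le\pi/80 .$$

Let $\xi_p=\sum_{i\ge2}|\pi_{(p,i)}-\pi|$. By Markov's inequality, $\sum_p\xi_p\le MK\pi/8$ with probability at least $0.9$. Fix a transcript with this property.

Under the prior, each arm is suboptimal for player $p$ with probability at least

$$\min\{1-\pi,\ 1-(1-\pi)^{K-1}\}\ge K\pi/4 .$$

The posterior law of the spike indicators of $p$ is within $\xi_p$ of the prior law in total variation. So each arm is suboptimal with posterior probability at least $K\pi/4-\xi_p$.

Given the transcript, the players' numbers of suboptimal pulls are independent and lie in $[0,T]$. Their sum has mean $N\ge MTK\pi/8$ and variance at most $TN$. By Chebyshev's inequality, the sum is below $N/2$ with probability at most $32/(MK\pi)\le0.1$. Hence

$$P_1(\mathcal R\ge x)\ge0.8,\qquad\text{where }x=K\pi\Delta MT/48 .$$

*Step 3: the certificate is large under $P_0$.* Honesty gives $P_1(U\ge x)\ge0.7$. Step 1 then gives $P_0(U\ge x)\ge0.6$. So some instance in the support of $P_0$ has $\mathbb E[U]\ge0.6x$. ∎

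### B.4 Proof of Theorem 5

It suffices to obtain each term of a sum on a separate instance. Lemma 9(i) supplies the term $\sqrt{KMT}$ in all three parts. If $M<10^5$, this term dominates the others up to a constant, so assume $M\ge10^5$.

**Part (a).** Let $\phi=\inf_j\phi_j(\epsilon)$. Letting $j\to\infty$ shows that $\phi\le\epsilon+T^{-1/2}$. Lemma 9(ii) with $s=K$ gives the lower bound $\Omega(\min\{\epsilon MT,M\sqrt{KT}\})$. This suffices whenever $\phi=O(\epsilon)$, and in particular when $\epsilon\ge T^{-1/2}$.

Assume $\epsilon<T^{-1/2}$, and define

$$u_j=K^{1/(2j)}\epsilon,\qquad u_0=\infty,\qquad t_j=T^{-1/2}\min\{1,(K/\sqrt M)^{1/(2j)}\}.$$

We choose $j$ so that $\phi\le2\min\{u_{j-1},t_j\}$.

- If $K\ge\sqrt M$, take $j=1$. Then $\phi\le2T^{-1/2}=2t_1$.
- If $K<\sqrt M$, then $\phi_j=u_j+t_j$, with $u_j\to\epsilon$ and $t_j\to T^{-1/2}$. Take the first $j$ with $u_j\le t_j$. Then $\phi\le\phi_j\le2t_j$. If $j\ge2$, also $\epsilon>0$ and $\phi\le\phi_{j-1}\le2u_{j-1}$.

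Put $\Delta=\min\{u_{j-1},t_j\}/400$ and $\pi=1/K$, so that $\phi\le800\Delta$. If $\Delta<12\epsilon$, then $\phi=O(\epsilon)$ and we are done. Otherwise (10) holds. For $j\ge2$ so does (9), because

$$2\pi(5\Delta/\epsilon)^{2j-2}\le2\cdot80^{-(2j-2)}\le1 .$$

Proposition 12 gives $\mathbb E[U]\ge\Delta MT/80=\Omega(MT\phi)$.

**Part (b).** Apply Lemma 9(ii) with $\Delta=\frac1{20}\sqrt{s/T}$.

**Part (c).** Take

$$j=1+\lfloor\chi/9\rfloor,\qquad\pi=\tfrac12e^{-\chi},\qquad\Delta=\frac{M^{-1/(4j)}}{400\sqrt T},\qquad\epsilon=\Delta/12 .$$

Condition (9) holds because $60^{2j-2}\le e^{9(j-1)}\le e^\chi$. We have $\pi\le1/K$, and $MK\pi\ge\frac12Me^{-\sqrt{\ln M}}\ge320$. So (10) holds as well.

If $\chi=\ln K$, then $K\pi=1/2$. If $\chi=\sqrt{\ln M}$, then $e^{-\chi}=M^{-1/\chi}$. In both cases $K\pi\ge\frac12M^{-1/\chi}$. Also $j\ge\chi/9$. Proposition 12 now gives an instance with $S=1$ and

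$$\mathbb E[U]=\Omega\big(M^{1-\frac1\chi-\frac9{4\chi}}\sqrt T\big)=\Omega\big(M^{1-4/\chi}\sqrt T\big).\qquad∎$$
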